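\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newcommand{\E}{{\rm E}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\Ex}{{\rm Ex}}

\begin{document}
\title{Small Area Causal Inference with\\ High-Dimensional Random Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how large a linear mixed model can be before empirical best prediction of area-specific causal effects loses its optimality. There are $m$ independent areas with a common mean and covariance structure, and at least two sampled units in each. Units are drawn independently and treatment is ignorable, with unknown area-specific propensities. The working model has $q\le m$ random effects per area, with an unstructured covariance matrix. Assuming a known bound on sixth moments and a known lower bound on the error variances, we construct a predictor whose mean squared prediction error (MSPE), averaged over areas and units, exceeds that of the best linear predictor by at most $C(\sqrt{q/m}+{\cal A})$. Here ${\cal A}$ is the mean squared approximation error of the working model. The constant $C$ does not depend on the area sample sizes, the propensities, or the rank of the covariance matrix. Under overlap the bound extends to the causal effects, and under normality the benchmark is the best predictor. For the normal model with $R$ randomized treatments and $2\le n\le R$ units per area, the minimax excess MSPE tends to zero if and only if $R/m\to0$, and it has order $\min(1,\sqrt{R/m})$ when $mn^2\le R^3$. The number of areas needed is thus set by the number of random effects, although the number of variance components is of the order of its square.

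\vspace{2mm}
\noindent{\bf Keywords:} empirical best prediction, linear mixed model, minimax rate, MSPE, multiple treatments, propensity score, small area
\end{abstract}

\section{Introduction}

A treatment rarely works equally well in every district, school or herd. Small area causal inference concerns contrasts of mean potential outcomes (Rubin 1974) within such subpopulations, when each of them contributes few observations. One line of work starts from doubly robust estimation and uses a propensity model together with an outcome model (Ranjbar, Salvati and Pacini 2023, Reluga {\it et al.} 2026, Ito and Sugasawa 2026). Li, Zhang and Jiang (2026), hereafter LZJ, start from the mean squared prediction error (MSPE). They use the empirical best predictor (EBP) under a linear mixed model (LMM) with two random effects per area. It needs no propensity model. They prove that its MSPE approaches that of the best predictor (BP) when the LMM is correct, normal and of fixed dimension.

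This approach puts the whole burden on the outcome model. In the simulations of LZJ, one omitted quadratic term can remove the advantage of the EBP over its closest competitor, and can lower the coverage of a 95\% interval to about 70\%. A natural remedy is to enlarge the model, so that the area effects vary freely with the covariates. A large model is also needed when there are many treatments, an extension that LZJ outline. However, $q$ random effects bring $q(q+1)/2$ variance components, and a small area informs about very few of them. Suppose that there are $R$ treatments, $m$ areas and $n$ units per area. If $m$ is much smaller than $R^2/n^2$, most pairs of treatments never occur together in any area. Yet the BP of an unobserved effect depends on the covariances of just such pairs.

We show that it is enough to have many more areas than random effects. Under the ignorability and moment conditions of Section 2, we construct an EBP for which
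\begin{equation}
\mbox{average excess MSPE over the best linear predictor}\;\le\;C\left(\sqrt{q/m}+{\cal A}\right),\label{eq:intro}
\end{equation}
where ${\cal A}$ is the mean squared error with which the working LMM approximates the truth. The constant depends only on the moment bounds. In particular, it is the same for two units per area and for a million, although the benchmark improves as the areas grow. The propensities may differ across areas and are never estimated. The covariance matrix of the random effects may have any rank. With categorical covariates, the saturated model has ${\cal A}=0$, so neither the form of the outcome regression nor that of the propensity has to be specified. We also prove a lower bound that matches (\ref{eq:intro}) for $R$ treatments when $2\le n\le R$ and $mn^2\le R^3$. It holds even in a randomized experiment with known propensities.

Several earlier results are related. With a fixed number of variance components, the excess MSPE is of order $1/m$ under regularity conditions (Prasad and Rao 1990). Efron and Morris (1972) allow an unstructured covariance matrix, but every coordinate is observed in every area. Amestoy {\it et al.} (2026) and Xie and Johnstone (2026) develop shrinkage estimators of large random-effect covariance matrices. In meta-learning, Konobeev, Kuzborskij and Szepesv\'ari (2021) analyze the normal LMM with known covariance matrix, and treat the unknown case empirically. Jin, Balasubramanian and Paul (2024) estimate that matrix when its eigenvalues, and those of the design covariances, are bounded away from zero and infinity.

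The closest results come from matrix completion. Cao, Liang and Valiant (2023) recover a second-moment matrix of rank $k$ from two uniformly sampled entries in each of $m$ rows, with entrywise mean squared error of order $kq\log q/m$. Square-root rates without a rank assumption are known for max-norm completion (Cai and Zhou 2016) and for online prediction of matrix entries (Hazan, Kale and Shalev-Shwartz 2012, Christiano 2014). These results suggest (\ref{eq:intro}) for indicator regressors and bounded $n$, and our use of an online semidefinite method follows the last two papers. But they control matrix entries. The BP involves the inverse of an $n\times n$ matrix, and a direct perturbation argument loses powers of $n$. We avoid this loss in two steps. First, we show that likelihood scoring reduces a relative distance between covariance matrices, although the likelihood is not concave. Second, we show that this distance, divided by $n$, controls prediction for units outside the sample.

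Section 2 defines the targets and the benchmark. Section 3 introduces the working model. In Section 4, we construct the predictor, bound its excess MSPE and obtain prediction intervals. Lower bounds are given in Section 5, and Section 6 lists what remains open. All proofs appear in the supplementary material that follows the references.

\section{Best linear prediction of causal effects}

Each unit has a type $u=(x,w)\in{\cal U}$, where $x$ is a covariate vector and $w\in\{0,1,\dots,R\}$ is the treatment, with $0$ the control. Let $f_i(x,w)$ be the mean of the potential outcome $Y(w)$ among the units of area $i$ with covariates $x$. We regard $f_i$ as a jointly measurable random function. Let $F_i$ be the covariate distribution of area $i$, known for instance from a census. The area-specific causal effects are
\begin{equation}
d_{iw}=\int\{f_i(x,w)-f_i(x,0)\}F_i(dx),\qquad 1\le i\le m,\;1\le w\le R.\label{eq:d}
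\end{equation}
These are the large-population versions of the effects in LZJ. In area $i$ we observe the types $u_i=(u_{ij})_{1\le j\le n_i}$ and the outcomes $Y_i=(Y_{ij})_{1\le j\le n_i}$, where
$$Y_{ij}=f_i(u_{ij})+\epsilon_{ij}.$$
Write $\epsilon_i=(\epsilon_{ij})_{1\le j\le n_i}$. Three conditions are used throughout.

{\it A1.} The areas are independent and $n_i\ge2$. The types $u_{i1},\dots,u_{in_i}$ are independent draws from $P_i(dx,w)=F_i(dx)p_i(w|x)$, and they are independent of $f_i$.

{\it A2.} The $f_i$ have a common mean function $\mu(u)$ and a common covariance function $K(u,v)$. Also, $\E(\epsilon_i|f_i,u_i)=0$ and ${\rm Var}(\epsilon_i|u_i)=\diag\{\tau^2(u_{ij}),1\le j\le n_i\}$.

{\it A3.} For a known $b\ge1$ and all $u$, we have $\mu^2(u)\le b$, $K(u,u)\le b$ and $1\le\tau^2(u)\le b$. Moreover, $\E(Y_{ij}^6|u_i)\le(7b)^3$.

The sample sizes $n_i$, the distributions $F_i$ and the propensities $p_i$ are fixed and arbitrary. The functions $p_i,\mu,K,\tau^2$ are unknown. As in LZJ, these conditions exclude unmeasured confounding, at both the unit level and the area level. The lower limit $1$ in A3 is a choice of scale. We say that the model is {\it normal} if $(f_i,\epsilon_i)$ is jointly Gaussian given $u_i$. In that case the sixth-moment bound follows from the rest of A3.

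Let $\mu_i=[\mu(u_{ij})]_j$, $k_i(u)=[K(u_{ij},u)]_j$ and $V_i={\rm Var}(Y_i|u_i)$. The best linear predictor of $f_i(u)$ is
\begin{equation}
\tilde f_i(u)=\mu(u)+k_i(u)'V_i^{-1}(Y_i-\mu_i).\label{eq:blp}
\end{equation}
Substituting $\tilde f_i$ into (\ref{eq:d}) gives $\tilde d_{iw}$, the best linear predictor of $d_{iw}$. Under normality these are the conditional means given all the data, that is, the BPs.

For a target $\theta$ equal to $f_i(u)$ or $d_{iw}$, define the excess MSPE of a predictor $\hat\theta$ by
$$\Ex(\hat\theta)=\E(\hat\theta-\theta)^2-\E(\tilde\theta-\theta)^2.$$
By orthogonality,
\begin{equation}
\Ex(\hat\theta)=\E(\hat\theta-\tilde\theta)^2\label{eq:pyth}
\end{equation}
whenever $\hat\theta$ is affine in $Y_i$ given $u_i$ and the other areas. Under normality, (\ref{eq:pyth}) holds for every predictor.

\section{Working linear mixed models}

Choose bounded regressors $z(u)\in\mathbb R^q$, whose coordinates are linearly independent functions on ${\cal U}$ with the constants in their span. The working LMM is
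\begin{equation}
f_i(u)=z(u)'\alpha_i,\qquad\E(\alpha_i)=\beta,\qquad{\rm Var}(\alpha_i)=G,\qquad\tau^2(u)=z(u)'\gamma.\label{eq:lmm}
\end{equation}
No structure is placed on $G$. The outcome model of LZJ corresponds to $R=1$, $z=(x',wx')'$ with an intercept in $x$, a constant error variance, and a matrix $G$ that vanishes outside one $2\times2$ block. At the other extreme, $z$ may consist of the indicators of all covariate-by-treatment cells.

We first fix the coordinates, using the determinant argument of optimal design (Kiefer and Wolfowitz 1960). Let $H_0$ maximize $\det H$ over the compact convex set of matrices $H\succeq0$ with $\sup_uz(u)'Hz(u)\le1$, and replace $z$ by $H_0^{1/2}z$. The maximizer then becomes $I$. For any feasible $H$, the derivative of $\log\det\{I+t(H-I)\}$ at $t=0$, which is $\tr H-q$, must be nonpositive. Hence
\begin{equation}
|z(u)|\le1\;\mbox{ for all }u,\qquad\tr H\le q\sup_uz(u)'Hz(u)\;\mbox{ for all }H\succeq0.\label{eq:john}
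\end{equation}
Cell indicators satisfy (\ref{eq:john}) without any transformation. Define
$${\cal B}=\{\beta:\{z(u)'\beta\}^2\le b\mbox{ for all }u\},\qquad\Gamma=\{\gamma:1\le z(u)'\gamma\le b\mbox{ for all }u\}.$$

Model (\ref{eq:lmm}) is not assumed to be correct. An {\it admissible approximation} consists of a vector $\gamma\in\Gamma$ and random vectors $\alpha_i$, each a function of $f_i$, with a common mean $\beta\in{\cal B}$ and a common covariance matrix $G$ such that $\sup_uz(u)'Gz(u)\le b$. Its error is
\begin{equation}
{\cal A}=\frac1m\sum_{i=1}^m\int\left[\E\{f_i(u)-z(u)'\alpha_i\}^2+\left\{\tau(u)-\sqrt{z(u)'\gamma}\right\}^2\right]P_i(du).\label{eq:A}
\end{equation}
If (\ref{eq:lmm}) is correct, we may take ${\cal A}=0$. The results below hold for every admissible approximation, and the procedure does not use one.

\section{Estimation, optimality and prediction intervals}

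\subsection{Sequential likelihood scoring}

Assume that $q\le m$, and put
$$\delta=\sqrt{q/m},\qquad\eta=\frac{\delta}{16b},\qquad{\cal G}=\{H\succeq\delta I:z(u)'Hz(u)\le b+1\mbox{ for all }u\}.$$
Start from $\hat\beta_1=0$, $\hat G_1=I$ and any $\hat\gamma_1\in\Gamma$, and visit the areas once, in a fixed order. Let $Z_i$ be the $n_i\times q$ matrix with rows $z(u_{ij})'$. At area $i$, compute
$$\hat\Sigma_i=Z_i\hat G_iZ_i'+\diag(Z_i\hat\gamma_i),\qquad\hat Q_i=\hat\Sigma_i^{-1},\qquad r_i=Y_i-Z_i\hat\beta_i,\qquad U_i=|r_i|^2/n_i.$$
The EBP of $f_i(u)$ is given by the usual formula,
\begin{equation}
\hat f_i(u)=z(u)'\left(\hat\beta_i+\hat G_iZ_i'\hat Q_ir_i\right),\label{eq:ebp}
\end{equation}
and $\hat d_{iw}$ is obtained by substituting $\hat f_i$ into (\ref{eq:d}).

To update the parameters, let $S_i=(\hat Q_i-\hat Q_ir_ir_i'\hat Q_i)/n_i$ and
$$g_i=Z_i'S_iZ_i,\qquad h_i=\sum_{j=1}^{n_i}(S_i)_{jj}\,z(u_{ij}).$$
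These are the gradients in $G$ and $\gamma$ of $-2/n_i$ times the normal log-likelihood of area $i$. If $U_i>8b/\sqrt\delta$, replace both $g_i$ and $h_i$ by zero. With ${\rm proj}$ denoting Euclidean projection, set
\begin{align}
\hat\beta_{i+1}&={\rm proj}_{\cal B}(\hat\beta_i+\eta Z_i'r_i/n_i),\qquad\hat\gamma_{i+1}={\rm proj}_\Gamma(\hat\gamma_i-\eta h_i),\label{eq:up1}\\
\hat G_{i+1}&=\arg\min_{H\in{\cal G}}\left[\tr\{(\hat G_i^{-1/2}+\eta g_i)H\}-2\,\tr H^{1/2}\right].\label{eq:up2}
\end{align}
Problem (\ref{eq:up2}) is convex. When ${\cal U}$ is finite, it is a semidefinite program of size polynomial in $|{\cal U}|$. When no constraint is active, its solution is $(\hat G_i^{-1/2}+\eta g_i)^{-2}$. This is a mirror descent step (Beck and Teboulle 2003) with the matrix square-root regularizer of Allen-Zhu, Liao and Orecchia (2015). The propensities appear nowhere in the procedure.

\subsection{Excess MSPE of the EBP}

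For positive definite $n\times n$ matrices $A$ and $B$, let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A^{-1}B$, and define
$$\Delta(A,B)=\sum_{l=1}^n\frac{(1-\lambda_l)^2}{1+\lambda_l}.$$
Our conditions do not make $G$ identifiable. The following lemma shows that the fitted means and covariance matrices of the areas are nevertheless accurate on average.

{\bf Lemma 1.} Suppose that A1--A3 hold and $q\le m$. Take any admissible approximation, and let $\Sigma_i=Z_iGZ_i'+\diag(Z_i\gamma)$. Then, for a constant $C$ depending only on $b$,
$$\frac1m\sum_{i=1}^m\frac1{n_i}\E\left\{\Delta(\hat\Sigma_i,\Sigma_i)+|Z_i(\hat\beta_i-\beta)|^2\right\}\le C\left(\sqrt{q/m}+{\cal A}\right).$$

Section S2.1 contains the proof. The lemma leads to our main result.

{\bf Theorem 1.} Suppose that A1--A3 hold and $q\le m$. There is a constant $C$, depending only on $b$, such that for every admissible approximation
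\begin{equation}
\frac1m\sum_{i=1}^m\int\Ex\{\hat f_i(u)\}P_i(du)\le C\left(\sqrt{q/m}+{\cal A}\right).\label{eq:main}
\end{equation}

Theorem 1 needs no overlap, because each type is weighted by its probability of occurring. For the causal effects, we assume that a finite $\kappa$ satisfies
\begin{equation}
\int\frac{F_i(dx)}{p_i(0|x)}\le\kappa,\qquad\int\frac{F_i(dx)}{p_i(w|x)}\le\kappa R,\qquad1\le i\le m,\;1\le w\le R.\label{eq:overlap}
\end{equation}
Each active treatment may therefore have probability of order $1/R$, and most treatments may be absent from any given area.

{\bf Corollary 1.} Under the conditions of Theorem 1 and (\ref{eq:overlap}),
$$\frac1{mR}\sum_{i=1}^m\sum_{w=1}^R\Ex(\hat d_{iw})\le2C\kappa\left(\sqrt{q/m}+{\cal A}\right).$$

Since $q$ may grow almost as fast as $m$, the approximation error can be removed by enlarging the working model.

{\bf Corollary 2.} Suppose that A1--A3 hold.

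(i) If ${\cal U}$ has $q\le m$ elements and $z$ consists of their indicators, then (\ref{eq:main}) holds with ${\cal A}=0$.

(ii) Let ${\cal U}$ be a compact metric space, and let $\mu,K,\tau$ be fixed and continuous. Let $z$ consist of the indicators of a measurable partition of ${\cal U}$ into $q=o(m)$ cells whose largest diameter tends to zero. Then the left side of (\ref{eq:main}) tends to zero as $m\to\infty$, uniformly over all $n_i\ge2$ and all $P_i$.

Theorem 1 and both corollaries are proved in Section S2.2.

{\bf Note.} The bounds are averages over areas, and the first areas visited are predicted from little information. One may average the predictions over random visiting orders. By Jensen's inequality, the bounds remain valid. If the areas are identically distributed, symmetry then gives the same bounds for each area separately.

\subsection{Prediction intervals}

Let $R=1$ and write $d_i=d_{i1}$. Under normality, let $s_i^2={\rm var}(d_i|Y_i,u_i)$. For a level $\ell\in(0,1)$, put $a_\ell=\Phi^{-1}\{(1+\ell)/2\}$. The interval based on the true parameters is $\tilde d_i\pm a_\ell s_i$. Its estimated counterpart uses
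$$\hat s_i^2=c_i'(\hat G_i-\hat G_iZ_i'\hat Q_iZ_i\hat G_i)c_i,\qquad c_i=\int\{z(x,1)-z(x,0)\}F_i(dx).$$

{\bf Theorem 2.} Suppose that the conditions of Corollary 1 hold, the model is normal, $R=1$, and $n_i\le\bar n$ for all $i$. Let $\varepsilon=\sqrt{q/m}+{\cal A}$ and $0<t\le1$. Then the intervals $\hat d_i\pm(a_\ell\hat s_i+t)$ have average coverage probability at least $\ell-C'\varepsilon/t^4$. Their average expected length exceeds that of $\tilde d_i\pm a_\ell s_i$ by at most $2t+C'\varepsilon^{1/4}$. The constant $C'$ depends only on $b,\kappa,\bar n$ and $\ell$.

The proof is in Section S2.3. If ${\cal A}=0$, the choice $t=(q/m)^{1/10}$ makes both errors tend to zero as $q/m\to0$. This is uniform over singular and nearly singular $G$, a case that arises in the lamb data of LZJ.

\section{Lower bounds}

\subsection{Normal random effects}

We consider two randomized designs. In both, $n_i=n$, the propensities are known, and (\ref{eq:overlap}) holds with $\kappa=2$.

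{\it Design I (many treatments).} There are no covariates, $p_i(0)=1/2$, and $p_i(w)=1/(2R)$ for $1\le w\le R$. The saturated model has $q=R+1$.

{\it Design II (one treatment).} Here $R=1$, the covariate has $J$ categories, $p_i(1|x)=1/2$, and $F_i$ is uniform on a known set of $n$ categories. The saturated model has $q=2J$.

Let ${\cal N}$ be the class of normal models with $\mu=0$, $\tau^2=1$ and $K(u,u)\le1$. Define
$$\varrho(J)=\min\left\{1,\;\sqrt{\frac Jm},\;\frac{J^2}{mn}\right\}.$$

{\bf Theorem 3.} There is an absolute constant $c_*>0$ for which the following hold, with the infima taken over all predictors based on the data from all areas.

(i) In Design I with $2\le n\le R$,
$$\inf_{\check d}\sup_{\cal N}\frac1{mR}\sum_{i=1}^m\sum_{w=1}^R\Ex(\check d_{iw})\ge c_*\varrho(R).$$

(ii) In Design II with $2\le n\le J$, the sets of categories can be chosen so that
$$\inf_{\check d}\sup_{\cal N}\frac1m\sum_{i=1}^m\Ex(\check d_{i1})\ge\frac{c_*}{n}\varrho(J).$$

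The proof is in Section S3.1. Corollary 1 gives an upper bound when $q\le m$. When $q>m$, the zero predictor has bounded excess. Also, $\varrho(R)\ge\min(1,R/m)$ for $n\le R$. These facts give the following.

{\bf Corollary 3.} In Design I with $2\le n\le R$, the minimax average excess MSPE over ${\cal N}$ tends to zero, along any sequence of $(m,n,R)$, if and only if $R/m\to0$. If also $mn^2\le R^3$, it lies between two absolute positive multiples of $\min(1,\sqrt{R/m})$. In Design II with least favorable $F_i$, the same statements hold for each fixed $n\ge2$, with $J$ in place of $R$ and constants depending on $n$.

Thus, in Design I and in this range, sampling more units per area does not change the order of the worst-case distance to the BP. More units make $G$ easier to learn, but they also allow the BP to use finer features of $G$.

\subsection{Non-normal random effects}

Without normality, Theorem 1 compares the EBP with the best linear predictor. The next result shows that no bound of the same form holds for the nonlinear BP.

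{\bf Theorem 4.} There is an absolute constant $n_0$ such that the following holds in Design I when $n_0\le n\le R/2$ and $m\le Re^{n/200}$. For every predictor, there is a model with identically distributed areas and standard normal errors, satisfying A1--A3 with $b=1$, under which its MSPE for $d_{iw}$, averaged over $i$ and $w$, exceeds that of the conditional mean by at least $1/4$.

The proof is in Section S3.2.

\section{Concluding remarks}

The upper and lower bounds do not match in two cases. The first is $mn^2\gg R^3$ in Design I, where the lower bound takes the parametric form $R^2/(mn)$. The second is a single treatment with growing $n$, where the bounds for $d_{i1}$ differ by a further factor $n$. Our results concern the estimator (\ref{eq:up1})--(\ref{eq:up2}), and we do not know whether maximum likelihood attains (\ref{eq:main}). The tuning constants were chosen to simplify the proofs, and we have not studied finite-sample performance.

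\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes a constant that depends only on $b$ and may change from line to line.

\section{Two technical lemmas}

\subsection{Properties of $\Delta$}

{\bf Lemma S1.} Let $A,B\succeq I$ be $n\times n$ matrices. Put $\Lambda=A^{-1/2}BA^{-1/2}$, $L=2A^{-1}-4(A+B)^{-1}$ and $\Delta=\Delta(A,B)$.

(a) $\|(A^{-1}-B^{-1})B^{1/2}\|_F^2\le2\Delta$.

(b) If random vectors $y$ and $y^*$ have covariance matrices $A$ and $B$, then $\Delta\le2\E|y-y^*|^2$.

(c) $\tr(N\Lambda)\le3\,\tr N+\|N\|\Delta$ for every $N\succeq0$.

(d) $n-\tr(A^{-1}B)+\tr(LB)=\Delta$, $\;\tr(LBL)\le4\Delta$, and $L\succeq-2I$.

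{\it Proof.} Let $(\lambda_l,v_l)$ be an orthonormal eigensystem of $\Lambda$.

(a) We have $A^{-1}-B^{-1}=A^{-1/2}(I-\Lambda^{-1})A^{-1/2}$. The left side therefore equals
$$\sum_l(v_l'A^{-1}v_l)\frac{(1-\lambda_l)^2}{\lambda_l}.$$
Now $A^{-1}\preceq I$, and $B\succeq I$ gives $A^{-1}\preceq\Lambda$. Hence $v_l'A^{-1}v_l\le\min(1,\lambda_l)\le2\lambda_l/(1+\lambda_l)$.

(b) The variables $v_l'A^{-1/2}y$ and $v_l'A^{-1/2}y^*$ have standard deviations $1$ and $\sqrt{\lambda_l}$. Thus
$$\sum_l(1-\sqrt{\lambda_l})^2\le\E|A^{-1/2}(y-y^*)|^2\le\E|y-y^*|^2.$$
It remains to use $(1+\sqrt\lambda)^2\le2(1+\lambda)$.

(c) The identity $(1-\lambda)^2/(1+\lambda)=\lambda-3+4/(1+\lambda)$ gives $\lambda_l\le3+(1-\lambda_l)^2/(1+\lambda_l)$. Multiply by $v_l'Nv_l$ and sum over $l$.

(d) We have $L=2A^{-1/2}(\Lambda-I)(\Lambda+I)^{-1}A^{-1/2}$. The first claim follows from
$$1-\lambda+\frac{2\lambda(\lambda-1)}{\lambda+1}=\frac{(1-\lambda)^2}{1+\lambda}.$$
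Since $A^{-1}\preceq I$, we have $\tr(LBL)\le\sum_l4\lambda_l(\lambda_l-1)^2/(\lambda_l+1)^2\le4\Delta$. The last claim follows from $A+B\succeq2I$. \hfill$\Box$

\subsection{From the sampled units to a new unit}

Define $\chi_i=\|(\hat Q_i-V_i^{-1})V_i^{1/2}\|_F^2$. This quantity involves only the sampled types in area $i$.

{\bf Lemma S2.} Under the conditions of Theorem 1,
$$\E\int(\hat f_i-\tilde f_i)^2dP_i\le\frac C{n_i}\E\left(\chi_i+|\mu_i-Z_i\hat\beta_i|^2\right).$$

{\it Proof.} Condition on the earlier areas, which fixes $(\hat\beta_i,\hat G_i,\hat\gamma_i)$, and drop the index $i$. Draw a further type $u_0$ from $P$, independently of the rest. For $0\le j,l\le n$, define
\begin{align*}
(V_+)_{jl}&=K(u_j,u_l)+1_{(j=l)}\tau^2(u_j),\\
(\hat\Sigma_+)_{jl}&=z(u_j)'\hat Gz(u_l)+1_{(j=l)}z(u_j)'\hat\gamma.
\end{align*}
Both matrices dominate $I$ and have diagonal entries at most $b_0=3b$. The inverse of any principal submatrix is therefore dominated by $I$ and has diagonal entries at least $1/b_0$.

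Let ${\cal S}=\{1,\dots,n\}$, ${\cal S}_j={\cal S}\setminus\{j\}$ and $Q=V^{-1}$. Let $a$ and $\hat a$ be the coefficient vectors for regressing coordinate $0$ on the coordinates in ${\cal S}$, under $V_+$ and $\hat\Sigma_+$ respectively. With $\nu_j=\mu(u_j)-z(u_j)'\hat\beta$, formulas (\ref{eq:blp}) and (\ref{eq:ebp}) give
\begin{equation}
\hat f(u_0)-\tilde f(u_0)=(\hat a-a)'\{Y-\E(Y|u)\}-(\nu_0-\hat a'\nu_{\cal S}).\label{eq:split}
\end{equation}
The last bracket equals $(\hat\Sigma_+^{-1}\nu)_0/(\hat\Sigma_+^{-1})_{00}$. Since $u_0,\dots,u_n$ are exchangeable, its mean square is at most
\begin{equation}
\frac{b_0^2}{n+1}\E|\hat\Sigma_+^{-1}\nu|^2\le\frac{b_0^2}{n+1}\E|\nu|^2=\frac{b_0^2}{n}\E|\nu_{\cal S}|^2.\label{eq:meanpart}
\end{equation}

For the first term of (\ref{eq:split}), fix the types. Let $y_0,\dots,y_n$ be auxiliary variables with mean zero and covariance matrix $V_+$. Write $\|\cdot\|_2$ for their $L^2$ norm, and $\Pi_{\cal T}$ for orthogonal projection onto the span of $\{y_l:l\in{\cal T}\}$. For $j\notin{\cal T}$, let $\xi_{j|{\cal T}}$ be the residual of $y_j$ on $y_{\cal T}$, with the regression coefficients computed from $\hat\Sigma_+$. Put
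$${\cal E}(j|{\cal T})=\|\Pi_{\cal T}\xi_{j|{\cal T}}\|_2^2.$$
Given the types, the first term of (\ref{eq:split}) has mean square ${\cal E}(0|{\cal S})$. We bound this in three steps.

{\it Step 1: leaving out one sampled unit.} We have $\xi_{j|{\cal S}_j}=(\hat Qy_{\cal S})_j/\hat Q_{jj}$, while $(Qy_{\cal S})_j$ is orthogonal to $y_l$ for every $l\in{\cal S}_j$. Therefore
\begin{equation}
\sum_{j=1}^n{\cal E}(j|{\cal S}_j)\le b_0^2\sum_{j=1}^n\left\|\{(\hat Q-Q)y_{\cal S}\}_j\right\|_2^2=b_0^2\chi.\label{eq:loo}
\end{equation}

{\it Step 2: comparing projections.} We claim that every square-integrable $\xi$ satisfies
\begin{equation}
\|\Pi_{\cal S}\xi\|_2^2\le\frac{2b_0^2}n\sum_{j=1}^n\|\Pi_{{\cal S}_j}\xi\|_2^2.\label{eq:proj}
\end{equation}
Let $c$ be the vector of inner products of $\xi$ with $y_1,\dots,y_n$. Then $\|\Pi_{\cal S}\xi\|_2^2=c'Qc\le|c|^2$. Within the span of $y_{\cal S}$, the orthogonal complement of the span of $y_{{\cal S}_j}$ is generated by $(Qy_{\cal S})_j$, whose squared norm is $Q_{jj}$. Hence
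$$\sum_{j=1}^n\left(\|\Pi_{\cal S}\xi\|_2^2-\|\Pi_{{\cal S}_j}\xi\|_2^2\right)=\sum_{j=1}^n\frac{(Qc)_j^2}{Q_{jj}}\le b_0c'Q^2c\le b_0\|\Pi_{\cal S}\xi\|_2^2.$$
This proves (\ref{eq:proj}) when $n\ge2b_0$. For $2\le n<2b_0$, use $\|\Pi_{{\cal S}_j}\xi\|_2^2\ge c_{j+1}^2/b_0$, with indices taken cyclically. The sum in (\ref{eq:proj}) is then at least $\|\Pi_{\cal S}\xi\|_2^2/b_0$, which suffices.

{\it Step 3: restoring the omitted unit.} The Gram--Schmidt identity for $\hat\Sigma_+$ gives
$$\xi_{0|{\cal S}}=\xi_{0|{\cal S}_j}-\hat a_j\xi_{j|{\cal S}_j}.$$
Also, $\hat a_j^2\le\hat a'\hat\Sigma\hat a\le(\hat\Sigma_+)_{00}\le b_0$. Applying (\ref{eq:proj}) to $\xi_{0|{\cal S}}$, we obtain
$${\cal E}(0|{\cal S})\le\frac{4b_0^2}n\sum_{j=1}^n\{{\cal E}(0|{\cal S}_j)+b_0{\cal E}(j|{\cal S}_j)\}.$$
Interchanging $u_0$ and $u_j$ shows that ${\cal E}(0|{\cal S}_j)$ and ${\cal E}(j|{\cal S}_j)$ have the same expectation. By (\ref{eq:loo}), $\E\,{\cal E}(0|{\cal S})\le8b_0^5\,\E\chi/n$. Together with (\ref{eq:split}) and (\ref{eq:meanpart}), this proves the lemma. \hfill$\Box$

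\section{Proofs of the upper bounds}

\subsection{Proof of Lemma 1}

Let $\E_i$ denote expectation given the earlier areas and $u_i$. Define outcomes that follow the approximating model exactly:
$$Y_{ij}^\circ=z(u_{ij})'\alpha_i+\epsilon_{ij}\sqrt{z(u_{ij})'\gamma}\big/\tau(u_{ij}).$$
Put
$$e_i=Y_i^\circ-Z_i\beta,\qquad\rho_i=Y_i-Y_i^\circ,\qquad v_i=Z_i(\beta-\hat\beta_i),\qquad t_i=v_i+\rho_i,$$
so that $r_i=e_i+t_i$. By A1, A2 and (\ref{eq:A}),
\begin{equation}
\E_ie_i=0,\qquad\E_i(e_ie_i')=\Sigma_i,\qquad\sum_{i=1}^m\E|\rho_i|^2/n_i=m{\cal A}.\label{eq:ideal}
\end{equation}
By A3 and Jensen's inequality, $\E_iU_i^3\le C$. We have $\hat\Sigma_i,\Sigma_i\succeq I$ and $q/\eta=16bm\delta$. Write $\Delta_i=\Delta(\hat\Sigma_i,\Sigma_i)$. It is bounded, since $\Delta_i\le n_i+\tr\Sigma_i\le3bn_i$. Within a single area we drop the index $i$.

{\it Step 1: the mean.} By (\ref{eq:john}), $|Z'r/n|^2\le U$ and $|\beta|^2\le qb$. Projection onto ${\cal B}$ does not increase the distance to $\beta$, so
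$$|\hat\beta_{i+1}-\beta|^2\le|\hat\beta_i-\beta|^2-2\eta v'r/n+\eta^2U.$$
Moreover, $2\E_i(v'r)=2|v|^2+2v'\E_i\rho\ge|v|^2-\E_i|\rho|^2$. Summing over $i$ gives $\sum_i\E|v_i|^2/n_i\le qb/\eta+C\eta m+m{\cal A}$. Consequently,
\begin{equation}
\sum_{i=1}^m\E(|v_i|^2+|t_i|^2)/n_i\le Cm(\delta+{\cal A}).\label{eq:mean}
\end{equation}

{\it Step 2: a lower bound for the score.} Let $G^*=G+\delta I$, which belongs to ${\cal G}$, and let $\Sigma^*=\Sigma+\delta ZZ'$. Define
$$T_i=\tr\{g_i(\hat G_i-G^*)\}+h_i'(\hat\gamma_i-\gamma).$$
For $n\times n$ matrices $B\succeq0$, consider
$$\phi(B)=\frac1n\left\{\tr(\hat QB)+4r'(\hat\Sigma+B)^{-1}r\right\}.$$
The first term linearizes the log-determinant, as in MM algorithms (Zhou {\it et al.} 2019). The second replaces the usual term $r'B^{-1}r$, with which the expected values at $\hat\Sigma$ and at the true covariance matrix would coincide under a correct model.

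The function $\phi$ is nonnegative and convex, and its gradient at $\hat\Sigma$ is $S$. Its second term decreases in $B$, and $\tr(\hat QZZ')\le n$. Hence $\phi(\Sigma^*)\le\phi(\Sigma)+\delta$. If $U\le8b/\sqrt\delta$, convexity gives
$$T_i=\tr\{S(\hat\Sigma-\Sigma^*)\}\ge\phi(\hat\Sigma)-\phi(\Sigma)-\delta.$$
Otherwise $T_i=0$, while $\phi(\hat\Sigma)-\phi(\Sigma)\le\phi(\hat\Sigma)\le1+2U\le\delta U^3$. In both cases,
\begin{equation}
T_i\ge\phi(\hat\Sigma)-\phi(\Sigma)-\delta(1+U^3).\label{eq:conv}
\end{equation}

With $L=2\hat Q-4(\hat\Sigma+\Sigma)^{-1}$, we have
$$n\{\phi(\hat\Sigma)-\phi(\Sigma)\}=n-\tr(\hat Q\Sigma)+r'Lr.$$
Since $r=e+t$ and $L\succeq-2I$,
$$r'Lr\ge e'Le-|Le|^2/8-10|t|^2.$$
Now apply (\ref{eq:ideal}) and Lemma S1(d) in (\ref{eq:conv}) to get
\begin{equation}
\E_iT_i\ge\frac{\Delta_i}{2n_i}-\frac{10\,\E_i|t_i|^2}{n_i}-C\delta.\label{eq:lowT}
\end{equation}

{\it Step 3: the error variances.} We have $|h|\le(\tr\hat Q+|\hat Qr|^2)/n\le1+U$. By (\ref{eq:john}), $|\hat\gamma_1-\gamma|^2\le qb^2$. The projection argument of Step 1 gives
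\begin{equation}
\sum_{i=1}^m\E\{h_i'(\hat\gamma_i-\gamma)\}\le\frac{qb^2}{2\eta}+\frac\eta2\sum_{i=1}^m\E(1+U_i)^2\le Cm\delta.\label{eq:gam}
\end{equation}

{\it Step 4: the covariance matrix.} The Bregman divergence of the convex function $-2\,\tr A^{1/2}$ is
$$D(A,B)=\tr(B^{-1/2}A)+\tr B^{1/2}-2\,\tr A^{1/2}\ge0.$$
The first-order condition for (\ref{eq:up2}) is
$$\tr\{(\eta g+\hat G_i^{-1/2}-\hat G_{i+1}^{-1/2})(G^*-\hat G_{i+1})\}\ge0.$$
It can be rearranged as
\begin{equation}
\eta\,\tr\{g(\hat G_i-G^*)\}\le D(G^*,\hat G_i)-D(G^*,\hat G_{i+1})+\omega_i,\label{eq:md}
\end{equation}
where $\omega_i=\eta\,\tr\{g(\hat G_i-\hat G_{i+1})\}-D(\hat G_{i+1},\hat G_i)$. Put $M=Z'\hat QZ$ and $\zeta=Z'\hat Qr$. We claim that
\begin{equation}
\omega_i/\eta\le4\eta(1+U^3)+\eta|\zeta|^2/n.\label{eq:omega}
\end{equation}

If $U>8b/\sqrt\delta$, then $g=0$ and $\omega_i\le0$. So assume that $U\le8b/\sqrt\delta$, in which case $g=(M-\zeta\zeta')/n$. Write $\hat G=\hat G_i$. From $Z\hat GZ'\preceq\hat\Sigma$, $\hat Q\preceq I$ and $|z|\le1$, we get
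\begin{equation}
\tr(\hat GM)\le n,\qquad\tr M\le n,\qquad\zeta'\hat G\zeta\le nU.\label{eq:three}
\end{equation}
Let $H=\eta\hat G^{1/4}g\hat G^{1/4}$. Because $\hat G\succeq\delta I$, we have $\zeta'\hat G^{1/2}\zeta\le nU/\sqrt\delta$. It follows that
$$H\succeq-\frac{\eta U}{\sqrt\delta}I\succeq-\frac12I.$$
Thus $W=\hat G^{-1/2}+\eta g=\hat G^{-1/4}(I+H)\hat G^{-1/4}$ is positive definite. Expanding $\|W^{1/2}A^{1/2}-W^{-1/2}\|_F^2\ge0$ shows that $2\,\tr A^{1/2}-\tr(WA)\le\tr W^{-1}$ for all $A\succeq0$. Taking $A=\hat G_{i+1}$, we find
\begin{align*}
\omega_i&\le\eta\,\tr(g\hat G)-\tr\hat G^{1/2}+\tr W^{-1}=\tr\left[\hat G^{1/2}\{H-I+(I+H)^{-1}\}\right]\\
&\le2\,\tr(\hat G^{1/2}H^2)=2\eta^2\|\hat G^{1/2}g\hat G^{1/4}\|_F^2.
\end{align*}
By (\ref{eq:three}), the inequality $\hat G^{1/2}\preceq(\hat G+I)/2$ and the Cauchy--Schwarz inequality,
\begin{align*}
\|\hat G^{1/2}M\hat G^{1/4}\|_F^2&\le\tr(\hat GM)\,\tr(\hat G^{1/2}M)\le n^2,\\
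\|\hat G^{1/2}\zeta\zeta'\hat G^{1/4}\|_F^2&=(\zeta'\hat G\zeta)(\zeta'\hat G^{1/2}\zeta)\le(nU)^{3/2}|\zeta|\le n^2U^3+n|\zeta|^2/4.
\end{align*}
These bounds prove (\ref{eq:omega}).

It remains to bound $|\zeta|^2$. Let $N=\hat Q^{1/2}ZZ'\hat Q^{1/2}$. Then $\tr N\le n$, and $\hat\Sigma\succeq\delta ZZ'$ gives $\|N\|\le1/\delta$. By Lemma S1(c),
$$\E_i|\zeta|^2\le2\,\tr(N\hat Q^{1/2}\Sigma\hat Q^{1/2})+2\|N\|\,\E_i|t|^2\le6n+\frac2\delta(\Delta_i+\E_i|t|^2).$$
Since $\eta/\delta\le1/16$, (\ref{eq:omega}) yields
$$\E_i\omega_i/\eta\le C\delta+\frac{\Delta_i+\E_i|t_i|^2}{8n_i}.$$
By (\ref{eq:john}), $D(G^*,I)\le\tr G^*+q\le(b+2)q$. Sum (\ref{eq:md}) over $i$, divide by $\eta$, and add (\ref{eq:gam}). The result is
\begin{equation}
\sum_{i=1}^m\E T_i\le Cm\delta+\frac18\sum_{i=1}^m\E(\Delta_i+|t_i|^2)/n_i.\label{eq:upT}
\end{equation}

Combining (\ref{eq:mean}), (\ref{eq:lowT}) and (\ref{eq:upT}) gives $\frac38\sum_i\E\Delta_i/n_i\le Cm(\delta+{\cal A})$. With (\ref{eq:mean}), this proves the lemma. \hfill$\Box$

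\subsection{Proofs of Theorem 1, Corollary 1 and Corollary 2}

Keep the notation of Section S2.1, and let $\bar\rho_i=\rho_i-\E_i\rho_i$. Then $Y_i-\mu_i=e_i+\bar\rho_i$, and $\chi_i$ is the conditional mean squared norm of
$$(\hat Q_i-V_i^{-1})(Y_i-\mu_i)=(\hat Q_i-\Sigma_i^{-1})e_i+(\hat Q_i-\Sigma_i^{-1})\bar\rho_i+(\Sigma_i^{-1}-V_i^{-1})(Y_i-\mu_i).$$
By Lemma S1(a), the first term has conditional mean squared norm at most $2\Delta_i$. For the second term the bound is $\E_i|\rho_i|^2$, because $\|\hat Q_i-\Sigma_i^{-1}\|\le1$. For the third, Lemma S1(a) and (b) give the bound $2\Delta(\Sigma_i,V_i)\le4\E_i|\rho_i|^2$. Therefore $\chi_i\le6\Delta_i+15\E_i|\rho_i|^2$. By Lemma 1 and (\ref{eq:ideal}),
\begin{equation}
\sum_{i=1}^m\E\chi_i/n_i\le Cm(\delta+{\cal A}).\label{eq:chi}
\end{equation}
Also, $\mu_i-Z_i\hat\beta_i=\E_it_i$, which is controlled by (\ref{eq:mean}). The predictor (\ref{eq:ebp}) is affine in $Y_i$, so (\ref{eq:pyth}) applies. Theorem 1 now follows from Lemma S2.

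For Corollary 1, put $\psi_i=\hat f_i-\tilde f_i$. For each $0\le w\le R$, the Cauchy--Schwarz inequality gives
$$\left\{\int\psi_i(x,w)F_i(dx)\right\}^2\le\int\frac{F_i(dx)}{p_i(w|x)}\int\psi_i^2(x,w)p_i(w|x)F_i(dx).$$
By (\ref{eq:overlap}), it follows that $R^{-1}\sum_{w=1}^R(\hat d_{iw}-\tilde d_{iw})^2\le2\kappa\int\psi_i^2dP_i$. Take expectations, and use (\ref{eq:pyth}) and Theorem 1.

For Corollary 2, choose a point $u^{(l)}$ in cell $l$. Set $\alpha_{il}=f_i(u^{(l)})$ and $\gamma_l=\tau^2(u^{(l)})$. This approximation is admissible by A2 and A3. In case (i) it is exact. In case (ii), for $u$ in cell $l$,
$$\E\{f_i(u)-\alpha_{il}\}^2=\{\mu(u)-\mu(u^{(l)})\}^2+K(u,u)-2K(u,u^{(l)})+K(u^{(l)},u^{(l)}).$$
Uniform continuity of $\mu$, $K$ and $\tau$ shows that the integrand in (\ref{eq:A}) tends to zero uniformly in $u$. \hfill$\Box$

\subsection{Proof of Theorem 2}

Here $C'$ may depend on $b,\kappa,\bar n$ and $\ell$. We have $V_i-\hat\Sigma_i=\hat\Sigma_i(\hat Q_i-V_i^{-1})V_i$ and $\|\hat\Sigma_i\|,\|V_i\|\le3b\bar n$. Thus (\ref{eq:chi}) gives
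\begin{equation}
\frac1m\sum_{i=1}^m\E\|\hat\Sigma_i-V_i\|_F^2\le C'\varepsilon.\label{eq:frob}
\end{equation}
Let $\hat K_i(u,v)=z(u)'\hat G_iz(v)$. This kernel is independent of $u_i$. The $(1,2)$ entries in (\ref{eq:frob}) therefore give
\begin{equation}
\frac1m\sum_{i=1}^m\E\iint(\hat K_i-K)^2dP_i\,dP_i\le C'\varepsilon.\label{eq:kern}
\end{equation}

Put $\varphi_i(x,w)=(2w-1)/p_i(w|x)$. Then $d_i=\int f_i\varphi_i\,dP_i$ and $\int\varphi_i^2dP_i\le2\kappa$. With $\bar k_i=\int k_i(u)\varphi_i(u)P_i(du)$,
$$s_i^2=\iint K(u,v)\varphi_i(u)\varphi_i(v)P_i(du)P_i(dv)-\bar k_i'V_i^{-1}\bar k_i.$$
The same formula gives $\hat s_i^2$ when $K$ and $V_i$ are replaced by $\hat K_i$ and $\hat\Sigma_i$. Both versions of $\bar k_i$ have norm at most $C'$, and $\|\hat Q_i-V_i^{-1}\|\le\|\hat\Sigma_i-V_i\|$. The Cauchy--Schwarz inequality bounds the changes in the double integral and in $\bar k_i$ in terms of (\ref{eq:kern}). Hence
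$$\frac1m\sum_{i=1}^m\E(\hat s_i-s_i)^4\le\frac1m\sum_{i=1}^m\E(\hat s_i^2-s_i^2)^2\le C'\varepsilon.$$
Jensen's inequality gives the length bound.

The interval $\tilde d_i\pm a_\ell s_i$ has coverage at least $\ell$. Our interval contains it unless $|\hat d_i-\tilde d_i|>t/2$ or $a_\ell|\hat s_i-s_i|>t/2$. By Markov's inequality, Corollary 1 and the last display, these events have average probability at most $C'\varepsilon/t^4$. \hfill$\Box$

\section{Proofs of the lower bounds}

\subsection{Proof of Theorem 3}

We use the integration-by-parts argument behind the van Trees inequality (Gill and Levit 1995), in a direction that depends on the data of the target area.

{\it Step 1: a common formulation.} Call a type with $w\ne0$ an active cell. There are $J$ active cells, where $J=R$ in Design I. Set $f_i=0$ on the control types. Let the vector $\theta_i$ of values of $f_i$ on the active cells be $N(0,G)$. The control outcomes are then independent noise, and we condition on them throughout. In this proof, $Y_i$ contains only the treated outcomes, and $Z_i$ is the incidence matrix of the treated units in the active cells. Thus $Y_i$ has conditional covariance matrix $\Sigma_i=I+Z_iGZ_i'$.

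In Design II, draw the sets of $n$ categories independently and uniformly at random, and reveal them. A lower bound on the Bayes risk averaged over these sets also holds for at least one fixed choice of them.

Let $N_l$ be the number of sampled units of a given area in active cell $l$, and let $n_+=\sum_lN_l$. In Design I, $N_l$ is binomial with parameters $n$ and $1/(2J)$. In Design II, cell $l$ is available with probability $n/J$, and $N_l$ is then binomial with parameters $n$ and $1/(2n)$. In both designs, $n_+$ is binomial with parameters $n$ and $1/2$, and
\begin{equation}
\E N_l^2\le n/J,\qquad\E(N_lN_{l'})\le(n/J)^2\quad(l\ne l').\label{eq:counts}
\end{equation}

Fix an area $i$, and write its target as $d=c'\theta_i$. In Design I, $c$ is an independent, uniformly chosen coordinate vector, which accounts for the average over $w$. In Design II, $c$ is the probability vector of $F_i$. Thus $|c|^2$ equals $1$ in Design I and $1/n$ in Design II. Let $v$ be obtained from $c$ by setting to zero the coordinates of the cells sampled in area $i$. Since $n\le J$,
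\begin{equation}
|v|^2\le|c|^2,\qquad\E(|v|^2\,|\,Z_i)\ge|c|^2(1-n_+/n).\label{eq:v}
\end{equation}

{\it Step 2: the prior.} Let $k=\lceil n/\varrho(J)\rceil$. Then
\begin{equation}
n\le k\le2n/\varrho(J),\qquad mn^2\le Jk^2,\qquad mn^2\le J^2k.\label{eq:k}
\end{equation}
Take $G=\Theta\Theta'/k$, where the $J\times k$ matrix $\Theta$ has independent entries with density $\cos^2(\pi x/2)$ on $[-1,1]$. This density vanishes at $\pm1$. It has mean zero, variance $\sigma^2=1/3-2/\pi^2$ and Fisher information $\pi^2$. We have $G_{ll}\le1$, so every resulting model is in ${\cal N}$. Also, $\E G_{ll}=\sigma^2$, and $\E G_{ll'}^2\le1/k$ for $l\ne l'$. From now on, expectations include the prior.

The BP is $\tilde d=c'\Theta\xi$, where $\xi=\Theta'Z_i'\Sigma_i^{-1}Y_i/k$. The vector $\xi$ depends on $\Theta$ only through the rows of the cells sampled in area $i$. Moreover,
\begin{equation}
\E(\xi\xi'|\Theta,Z_i)=\Theta'Z_i'\Sigma_i^{-1}Z_i\Theta/k^2\preceq\Theta'Z_i'Z_i\Theta/k^2.\label{eq:xi}
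\end{equation}
With $y=\Theta\xi$, it follows that
\begin{equation}
\E|\xi|^2\le\frac nk,\qquad\E|y|^2\le\E\|Z_iG\|_F^2\le\frac nk(k+J).\label{eq:mom}
\end{equation}

We also need a bound in the other direction. Let $B=Z_iGZ_i'$ and $\vartheta=1-n_+/n\in[0,1]$. By (\ref{eq:counts}) and $k\ge n$,
$$\E\,\tr(B+B^2)\le n+n+n^2/k\le3n.$$
Furthermore, $\E(\vartheta\,\tr B)=\sigma^2(n-1)/4\ge\sigma^2n/8$. The Cauchy--Schwarz inequality, applied to the eigenvalues of $B$, gives
$$\{\E(\vartheta\,\tr B)\}^2\le\E\left[\vartheta\,\tr\{B(I+B)^{-1}\}\right]\,\E\,\tr(B+B^2).$$
Given $Z_i$, the vectors $v$ and $\xi$ are independent. By (\ref{eq:v}) and the equality in (\ref{eq:xi}),
\begin{equation}
\E(|v|^2|\xi|^2)\ge\frac{|c|^2}k\E\left[\vartheta\,\tr\{B(I+B)^{-1}\}\right]\ge\frac{\sigma^4}{192}|c|^2\frac nk.\label{eq:num}
\end{equation}

{\it Step 3: integration by parts.} Let ${\cal H}$ be generated by the designs of all areas, $c$, $Y_i$, and the rows of $\Theta$ sampled in area $i$. Given ${\cal H}$, the remaining rows keep their prior distribution. The matrix $v\xi'$ is ${\cal H}$-measurable and is supported on those remaining rows. The BP $\tilde d$ is affine in those rows, and its derivative in the direction $v\xi'$ is $|v|^2|\xi|^2$.

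Consider the conditional joint density of the remaining rows and the outcomes of the other areas. Let $\Psi$ be the derivative of its logarithm in the same direction. For any predictor $\check d$ with finite Bayes risk, integration by parts gives
$$\E\{(\check d-\tilde d)\Psi\,|\,{\cal H}\}=|v|^2|\xi|^2.$$
Hence
\begin{equation}
\E(\check d-\tilde d)^2\ge\{\E(|v|^2|\xi|^2)\}^2\big/\E\Psi^2.\label{eq:vt}
\end{equation}

The prior score and the scores of the other areas are mutually orthogonal. The prior contributes $\pi^2\E(|v|^2|\xi|^2)\le\pi^2|c|^2n/k$ to $\E\Psi^2$. For an area $j\ne i$, the derivative of $\Sigma_j$ is $\dot\Sigma_j=Z_j(vy'+yv')Z_j'/k$. Its Fisher information is
$$\tfrac12\tr\{(\Sigma_j^{-1}\dot\Sigma_j)^2\}\le\tfrac12\|\dot\Sigma_j\|_F^2\le2|Z_jv|^2|Z_jy|^2/k^2.$$
Since $Z_j$ is independent of $(v,y)$, (\ref{eq:counts}) gives
$$\E(|Z_jv|^2|Z_jy|^2)\le\frac{n^2}{J^2}|c|^2\,\E|y|^2+\frac nJ\sum_l\E(v_l^2y_l^2).$$
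If $v_l\ne0$, then row $l$ is not sampled in area $i$, so $\E(y_l^2|{\cal H})=\sigma^2|\xi|^2\le|\xi|^2$. By (\ref{eq:mom}) and (\ref{eq:k}),
$$\E\Psi^2\le|c|^2\frac nk\left[\pi^2+\frac{2m}{k^2}\left\{\frac{n^2(k+J)}{J^2}+\frac nJ\right\}\right]\le(\pi^2+6)|c|^2\frac nk.$$
Insert this and (\ref{eq:num}) into (\ref{eq:vt}), and use $n/k\ge\varrho(J)/2$. We obtain $\E(\check d-\tilde d)^2\ge c_*|c|^2\varrho(J)$ for an absolute $c_*>0$. By (\ref{eq:pyth}), the left side is the prior average of the excess MSPE. Averaging over $i$ proves both parts. \hfill$\Box$

\subsection{Proof of Theorem 4}

Let $k=\lceil e^{n/150}\rceil$, and let $\Theta$ be an $R\times k$ matrix of independent fair signs. Given $\Theta$, set $f_i(0)=0$, and let $[f_i(w)]_{1\le w\le R}$ be column $\iota_i$ of $\Theta$, where the labels $\iota_i$ are independent and uniform on $\{1,\dots,k\}$. The errors are independent $N(0,1)$. For each $\Theta$, this model satisfies A1--A3 with $b=1$. All risks below are averaged over $\Theta$.

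Condition on the labels and the assignments. The sign $d_{iw}=\Theta_{w\iota_i}$ is independent of the data unless some area with label $\iota_i$ contains a unit given treatment $w$. The probability of this event is at most
$$\left(1+\frac mk\right)\frac n{2R}\le\frac14+\frac n2e^{n/200-n/150}\le\frac12$$
for large $n$. Every predictor therefore has MSPE at least $1/2$.

Now suppose that $\Theta$ is known. Let $n'$ be the number of distinct active treatments in area $i$. Since $n\le R/2$, each successive unit receives a new active treatment with conditional probability at least $1/4$. By Hoeffding's inequality, ${\rm P}(n'<n/8)\le e^{-n/32}$.

Keep the first unit for each of these $n'$ treatments, and predict by the column of $\Theta$ that agrees most often with the signs of their outcomes. For the true column, the agreements are independent with probability $\Phi(1)>5/6$. For any other column, they are independent with probability $1/2$. For each column, the proportion of agreements falls on the wrong side of $2/3$ with probability at most $e^{-n'/18}$. This rule therefore has MSPE at most
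$$4\left(e^{-n/32}+ke^{-n/144}\right)\le\frac14$$
for large $n$, and the conditional mean does at least as well. The difference in MSPE, averaged over $\Theta$, $i$ and $w$, is at least $1/4$. Hence the assertion holds for some $\Theta$. \hfill$\Box$

\end{document}
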